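# Doubly Exponential Settling Times in Structured Neural-PI Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long a Neural-PI controller can take to deliver its output tracking guarantee. We consider first-order, linear, strictly passive plants with $m$ channels, a bounded load step, and controller gains confined to a fixed interval. With a linear integral term, the tracking error stays below $\varepsilon$ after time $O(\varepsilon^{-2})$, whatever the plant and its dimension. When the integral term is the gradient of a strictly convex neural network, we show that the worst case over plants and controllers is $\varepsilon^{-2^{\Theta(m)}}$, for $m\ge4$ and small $\varepsilon$. The lower bound holds even when both gain matrices stay within 1% of the identity on the operating region. The error appears to have settled for a doubly exponentially long time and then returns, for a set of load steps with nonempty interior. The upper bound depends on neither the plant matrix nor the training algorithm.

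## 1 Introduction

Learned controllers are trained and tested over a finite horizon, and then run indefinitely. Structural guarantees are meant to cover the difference. Cui, Jiang, Zhang and Shi [1] give such a guarantee for multiple-input multiple-output plants that are equilibrium-independent passive (EIP). Their proportional and integral terms are gradients of strictly convex neural networks (SCNNs), and a Lyapunov argument shows that the tracking error tends to zero. On this basis they regard the length of the training horizon as unimportant. They contrast their design with an unstructured network that looks stable at first and diverges later.

An asymptotic guarantee does not say when the transient is over. For linear integral action, a rate follows because a residual decreases monotonically. The same principle underlies the $O(t^{-1/2})$ last-iterate rates of Euclidean saddle-point methods [2]. A nonlinear integral term resembles a non-Euclidean mirror map, for which the closest negative results we know are the following.

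Cai et al. [3] show that optimistic follow-the-regularized-leader has no game-independent last-iterate rate in $2\times2$ games. Their examples rely on an equilibrium near the boundary of the simplex. Vansover-Hager et al. [4] show that mirror descent can be exponentially sensitive to initialization, even with a well-conditioned regularizer. Neither result determines the convergence rate when there is no boundary and the potential is nearly quadratic. This leaves the question: *With well-conditioned gains, how long must one wait before a Neural-PI loop has settled?*

**Contributions.** We answer this question for first-order linear passive plants after a bounded load step. Linear integral action settles in time $O(\varepsilon^{-2})$ on all these plants (Proposition 1), so any longer delay is due to the nonlinear integral term.

1) We construct plants with $m=2n$ channels and nearly linear SCNN controllers with settling time at least $(16\varepsilon)^{-2q^{n-1}}$, for any fixed $q\in(1,3/2)$ and small $\varepsilon$ (Theorem 1). Communication groups of four channels suffice.

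2) We prove that every Neural-PI controller obeying the gain bounds settles within time $(C/\varepsilon)^{10\cdot2^m}$, where $C$ depends only on those bounds (Theorem 2).

Thus the guarantee of [1] can be made quantitative on this class, and the best possible bound is doubly exponential in the number of channels.

The construction passes energy from slow modes to fast ones by parametric resonance. Resonant cascades appear in Colliander et al. [5]. The device of a small seed followed by an amplifier, which makes each transfer delayed and abrupt, is borrowed from Tao [6]. Here the cascade must be generated by a single, nearly quadratic convex potential inside a strictly passive loop.

## 2 Background and Preliminaries

Throughout, $|\cdot|$ is the Euclidean norm.

**Assumption 1 (First-order passive plant).** The plant is
$$\tau\dot y=-Dy+u-d,\qquad 0<\tau\le1,\qquad D+D^\top\succeq2I,\tag{1}$$
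with output $y\in\mathbb R^m$, input $u\in\mathbb R^m$ and constant load $d$.

This plant is strictly EIP. The storage function $S=\frac\tau2|y-y^*|^2$ satisfies $\dot S\le-|y-y^*|^2+(y-y^*)^\top(u-u^*)$.

**Definition 1 (Neural-PI controller [1]).** An SCNN is a scalar function computed by layers
$$o_{l+1}=\mathrm{sp}_\beta\big(W_l^{(o)}o_l+W_l^{(z)}z+b_l\big),\qquad \mathrm{sp}_\beta(x)=\beta^{-1}\log(1+\exp(\beta x)),$$
with $o_0=0$ and positive weights $W_l^{(o)}$. For a setpoint $\bar y$, the controller is
$$u=\nabla g^{(P)}(e)+\nabla g^{(I)}(s),\qquad \dot s=e:=\bar y-y.$$
Each potential is an SCNN, or a sum of SCNNs over communication groups.

We assume that the closed loop has an equilibrium $(e,s)=(0,s^*)$, and translate $s$ so that $s^*=0$. Put $p(e)=\nabla g^{(P)}(e)-\nabla g^{(P)}(0)$, and let $G(s)=g^{(I)}(s)-g^{(I)}(0)-\nabla g^{(I)}(0)^\top s$ be the Bregman distance. The closed loop becomes
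$$\tau\dot e+De+p(e)+\nabla G(s)=0,\qquad\dot s=e.\tag{2}$$

An SCNN has bounded gradient, so it cannot be globally strongly convex. We therefore impose gain bounds on a ball.

**Assumption 2 (Gain bounds).** Fix $0<\mu\le1\le L$ and $R=L\sqrt{L/\mu}$. Both potentials are convex and $C^2$. On the ball of radius $R$ about the origin, $\nabla^2g^{(P)}\preceq LI$ and $\mu I\preceq\nabla^2G\preceq LI$.

## 3 Problem Statement

### 3.1 Settling after a load step

A *load step* is an initial condition with $e(0)=0$ and $|s(0)|\le1$. Every such state is the equilibrium for some earlier load.

**Definition 2 (Settling time).** The settling time $T_\varepsilon$ is the least $T\ge0$ such that $|e(t)|\le\varepsilon$ for all $t\ge T$. We write $\mathcal T(m,\varepsilon)$ for its supremum over all load steps, and all $m$-channel plants and Neural-PI controllers satisfying Assumptions 1 and 2.

The Lyapunov function of [1] keeps the trajectory where the gain bounds apply.

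**Lemma 1 (A priori bounds).** Under Assumptions 1 and 2, after a load step,
$$G(s)\le L/2,\quad |s|\le\sqrt{L/\mu},\quad |\nabla G(s)|\le R,\quad |e|\le R,\quad \int_0^\infty|e|^2dt\le L/2 .$$

*Proof.* The function $V=\frac\tau2|e|^2+G(s)$ satisfies $V(0)\le L/2$ and $\dot V\le-|e|^2$. By convexity and Assumption 2, the set $\{G\le L/2\}$ lies in the ball of radius $\sqrt{L/\mu}$, where $|\nabla G|\le R$. Finally, $\tau\frac{d}{dt}|e|\le-|e|+R$ almost everywhere. ∎

The integral bound limits how long the error can exceed $\varepsilon$ in total. It says nothing about when this happens.

### 3.2 The linear benchmark

**Proposition 1 (Linear integral action).** Suppose Assumptions 1 and 2 hold and $\nabla G(s)=Ks$. Then $T_\varepsilon\le L^2/(\mu\varepsilon^2)$ after every load step.

*Proof.* Let $W=\tau|\dot e|^2+e^\top Ke$. Differentiating (2) gives $\dot W\le-2|\dot e|^2$. Hence $\int_0^\infty\tau|\dot e|^2\le\tau W(0)/2=|Ks(0)|^2/2\le L^2/2$. Lemma 1 gives $\int_0^\infty e^\top Ke\le L^2/2$. Since $W$ is nonincreasing, $\mu t|e(t)|^2\le tW(t)\le L^2$. ∎

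## 4 Neural-PI Controllers That Settle Late

**Theorem 1 (Late return of the tracking error).** Fix $\mu<1<L$ and $1<q<3/2$. There is $\varepsilon_0>0$ such that the following holds for all $n\ge2$ and $0<\varepsilon\le\varepsilon_0$. There are a plant with $m=2n$ and a Neural-PI controller, satisfying Assumptions 1 and 2, and a time
$$T\ge(16\varepsilon)^{-2q^{n-1}},$$
such that every load step with $s_1(0)^2+s_2(0)^2\ge\frac12$ has
$$|e(t)|\le T^{-1/2}\ \text{ for all }t\in[T/2,T],\qquad |e(t)|>\varepsilon\ \text{ for some }t>T .$$
Each potential can be a single SCNN, or a sum of SCNNs over groups of four channels.

Four channels already give exponents arbitrarily close to $3$, against $2$ for linear integral action. The threshold $\varepsilon_0$ does not depend on $n$.

### 4.1 A chain of resonant gears

Identify $\mathbb R^{2n}$ with $\mathbb C^n$, and write the gradient in the $j$th plane as a complex number $\nabla_j$. We first study the limit $\tau\to0$, with $G(z)=\frac12|z|^2+h(z)$:
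$$\dot z_j=(i\omega_j-3\omega_j^2)\,\big(z_j+\nabla_jh(z)\big),\qquad j=1,\dots,n.\tag{3}$$
When $h=0$, mode $j$ contributes an error of about $\omega_j|z_j|$ and lasts for a time of order $\omega_j^{-2}$. Slow modes therefore store energy for a long time while being almost invisible in the output.

Let $\|h\|_{C^k}$ be the supremum of the operator norms of the derivatives of $h$ of order at most $k$.

**Proposition 2 (Cascade).** Fix an integer $k\ge2$, $1<q<1+1/k$ and $0<\delta\le\frac12$. There is $\omega_*>0$ such that the following holds for all $n\ge2$ and $0<\omega_n\le\omega_*$. There are frequencies $0<\omega_1<\dots<\omega_n$ with $\omega_1\le\omega_n^{q^{n-1}}$, and a smooth function
$$h=\sum_{j=2}^nh_j(z_{j-1},z_j),\qquad\sum_j\|h_j\|_{C^k}\le\delta,$$
which vanishes near $0$. With $T=1/(15\omega_1^2)$ and some finite $T'$, every solution of (3) with $|z(0)|\le1$ and $|z_1(0)|^2\ge\frac12$ satisfies
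$$|\dot z|\le2\omega_1\ \text{ on }[T/2,T],\qquad|\dot z(t)|\ge0.4\,\omega_n\ \text{ for some }t\in(T,T'].$$

The proof is in Appendix A.1, and we sketch it here. Take $\omega_j=N\omega_{j-1}$ with $N$ an integer. View mode $j$ in a frame that turns $N$ times for each turn of mode $j-1$:
$$X+iY=z_j\exp(-iN\arg z_{j-1}).$$
The coupling $-aXY$ acts as a gear. It amplifies $X$ at rate $a\omega_j$ and draws the energy from mode $j-1$. It overcomes damping when $a\gg\omega_j$, and it is small in $C^k$ when $aN^k\ll1$. So $N$ can be almost $\omega_j^{-1/k}$, and each additional mode raises the slowest frequency to the power $q$. The first gear engages only after mode 1 has decayed to a prescribed level, which takes time at least $T$.

**Remark 1.** Since $k$ is arbitrary, bounding finitely many higher derivatives of the potential does not remove the doubly exponential delay in (3).

### 4.2 Realization by strictly convex neural networks

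The approximation theorem of [1] controls function values. We also need to preserve gain bounds.

**Lemma 2 (Gain-preserving approximation).** Let $g$ be smooth on $\mathbb R^m$, with $0\prec K_-\preceq\nabla^2g\preceq K_+$ for constant matrices $K_\pm$. For every ball and every $\delta'>0$, there is an SCNN $\hat g$ such that, on the ball,
$$|\nabla\hat g-\nabla g|\le\delta',\qquad K_--\delta'I\preceq\nabla^2\hat g\preceq K_++\delta'I.$$

Appendix A.2 proves the lemma and deduces Theorem 1 by perturbing (3) over the finite horizon $[0,T']$.

## 5 End-to-End Settling-Time Guarantees

The cascade needs a ladder of plant time scales with no large gaps. A plant with $m$ channels has at most $m$ such scales, which gives a converse.

**Theorem 2 (Uniform settling time).** Suppose Assumptions 1 and 2 hold and $D$ has at most $n$ distinct singular values. For every load step and $0<\varepsilon\le1$,
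$$T_\varepsilon\le(C/\varepsilon)^{10\cdot2^n},$$
where $C$ depends only on $\mu$ and $L$.

The proof is in Appendix A.3. By the pigeonhole principle, the singular values of $D$ have a large gap. Over a suitable time window, the integral state is nearly frozen in the directions above the gap. The other directions relax to the minimizer of $G$ on the resulting affine subspace, after which little energy can be released.

**Corollary 1.** Fix $\mu<1<L$. There is $\varepsilon_1>0$ such that, for all $m\ge4$ and $0<\varepsilon\le\varepsilon_1$,
$$\varepsilon^{-1.2^{\,m-3}}\ \le\ \mathcal T(m,\varepsilon)\ \le\ \varepsilon^{-11\cdot2^m}.$$

*Proof.* Apply Theorem 1 with $q=1.44$, $n=\lfloor m/2\rfloor$ and $\varepsilon\le1/256$. For odd $m$, add a decoupled channel at rest, with its own SCNNs from Lemma 2. For the upper bound, apply Theorem 2 with $n=m$ and $\varepsilon\le C^{-10}$. ∎

## 6 Conclusions

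On first-order linear passive plants with bounded gains and load steps, replacing a linear integral term by an SCNN gradient changes the worst-case settling time from $O(\varepsilon^{-2})$ to $\varepsilon^{-2^{\Theta(m)}}$. A long quiet interval in simulation therefore does not certify that a stable Neural-PI loop has settled.

The lower bound is a worst-case statement. Its plants have small $\tau$ and strongly nonsymmetric $D$, with $\|D\|$ of order $\sqrt T$. Its controllers are designed, we do not bound their size, and we do not claim that training finds them. The growth factor of the exponent per distinct singular value lies between $3/2$ and $2$, and its exact value remains open.

## References

[1] W. Cui, Y. Jiang, B. Zhang, Y. Shi. Structured Neural-PI control with end-to-end stability and output tracking guarantees. arXiv:2305.17777, 2023.

[2] N. Golowich, S. Pattathil, C. Daskalakis, A. Ozdaglar. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. arXiv:2002.00057, 2020.

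[3] Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, W. Zheng. Fast last-iterate convergence of learning in games requires forgetful algorithms. arXiv:2406.10631, 2024.

[4] S. Vansover-Hager, M. Schliserman, O. Schlisselberg, T. Koren. Mirror descent beyond Euclidean stability: an exponential separation in initialization sensitivity. arXiv:2606.11431, 2026.

[5] J. Colliander, M. Keel, G. Staffilani, H. Takaoka, T. Tao. Transfer of energy to high frequencies in the cubic defocusing nonlinear Schrödinger equation. *Invent. Math.* 181, 2010.

[6] T. Tao. Finite time blowup for an averaged three-dimensional Navier–Stokes equation. *J. Amer. Math. Soc.* 29, 2016.

[7] G. Calafiore, S. Gaubert, C. Possieri. Log-sum-exp neural networks and posynomial models for convex and log-log-convex data. *IEEE Trans. Neural Netw. Learn. Syst.* 31, 2020.

[8] Y. Chen, Y. Shi, B. Zhang. Optimal control via neural networks: a convex approach. ICLR, 2019.

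[9] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.

## A Proof

### A.1 Proof of Proposition 2

**Parameters.** Fix $\alpha>0$ so small that
$$q(1-3\alpha)\ge1,\qquad k(q-1)+4(k+1)\alpha\le1.\tag{4}$$
In this subsection, constants depend only on $k,q,\alpha$, and never on $j$ or $n$. We take $\omega_*$ sufficiently small in terms of these constants and $\delta$. For $j=n,\dots,2$, set
$$N_j=\lceil\omega_j^{1-q}\rceil,\quad\omega_{j-1}=\omega_j/N_j,\quad\eta_j=\omega_j^\alpha,\quad a_j=\omega_j\eta_j^{-3},\quad\lambda_j=a_j\omega_j .$$
Then $\omega_j^q/2\le\omega_{j-1}\le\omega_j^q$, and consequently
$$\omega_j^4\le\omega_{j-1}^2,\qquad a_{j-1}\le\omega_j\ \ (j\ge3),\qquad2\le N_j\le N_2,\qquad\sum_j\eta_j=O(\eta_n).$$
Define energy levels $E_1=\frac14$ and $E_j=E_{j-1}-3\eta_j^2-2\eta_{j+1}^4$, with $\eta_{n+1}=0$. All of them are at least $\frac15$.

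**The potential.** For gear $j$, write $z_{j-1}=r\exp(i\phi)$ and $\zeta_j=X+iY=z_j\exp(-iN_j\phi)$. Define
$$h_j=-a_j\,\chi_j(r)\,\chi(|z_j|)\,\big(X+\sigma_j(r)\big)\,Y .$$
Here $\chi$ is a fixed smooth cutoff, equal to $1$ on $[0,2]$ and $0$ on $[3,\infty)$. The *gate* $\chi_j\in[0,1]$ and the *seed* $\sigma_j\in[0,\omega_j^2]$ are built from a fixed smooth step function of $r^2$, as follows.

| | $j\ge3$ | $j=2$ |
|---|---|---|
| $\chi_j=0$ | $r\le\eta_j/2$ | $r\le\eta_2/2$ or $r^2\ge E_1+3\eta_2^4$ |
| $\chi_j=1$ | $r\ge\eta_j$ | $\eta_2^2\le r^2\le E_1+2\eta_2^4$ |
| $\sigma_j=0$ | $r^2\le E_{j-1}$ | $r^2\ge E_1+2\eta_2^4$ |
| $\sigma_j=\omega_j^2$ | $r^2\ge E_{j-1}+\eta_j^4$ | $r^2\le E_1+\eta_2^4$ |

Each derivative of $h_j$ costs a factor $O(N_j\eta_j^{-4})$. By (4),
$$\|h_j\|_{C^k}=O(a_jN_j^k\eta_j^{-4k})=O(\eta_j),$$
so $\sum_j\|h_j\|_{C^k}\le\delta$. Also $|\sigma_j'|\le\omega_j$.

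Along (3), $\dot G=-3\sum_j\omega_j^2|\nabla_jG|^2\le0$, and $\frac14|z|^2\le G\le\frac34|z|^2$. Thus $|z|<2$ at all times, the cutoff $\chi$ is inactive, and $|\dot z_j|=O(\omega_j)$. In this region,
$$\nabla_jh_j=-ia_j\chi_j\exp(iN_j\phi)(\bar\zeta_j+\sigma_j),\qquad|\nabla_{j-1}h_j|\le|z_j|.\tag{5}$$
The second bound holds because $h_j(\cdot,0)=0$ and $\|\nabla^2h_j\|\le1$.

Call mode $j$ *dormant* if $|z_j|\le\omega_j^4$. Then $h_{j+1}$ vanishes near the current state. By convention, $h_{n+1}=0$ and mode $n+1$ is dormant. The next two lemmas concern gear $j$, and we omit its index where possible.

**Lemma 3 (Gear equations).** Whenever $\chi_j=1$ and mode $j+1$ is dormant:

(a) $\dot\zeta=\lambda(\bar\zeta+\sigma)+O\big(\eta\lambda(|\zeta|+\sigma)\big)$;

(b) $\frac d{dt}\big(|z_{j-1}|^2+|z_j|^2\big)=O(\omega^2)$;

(c) if $j=2$ and $|\arg\zeta|\le\pi/6$, then $\dot r\le0$.

*Proof.* We first bound the forces from the neighboring gears. By (5), $|\nabla_{j-1}h_{j-1}|\le3a_{j-1}\le3\omega$, and this force is absent for $j=2$. The force $\nabla_jh_{j+1}$ vanishes if $|z_j|\le\eta_{j+1}/2$. Otherwise its size is at most $\omega_{j+1}^4\le\omega^2\le\omega|z_j|$.

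Let $Q=X^2-Y^2+\sigma X$. Since $\chi_j=1$, we have $\chi_j'=0$ and $r\ge\eta/2$. From $\partial_\phi X=NY$ and $\partial_\phi Y=-NX$,
$$\partial_\phi h_j=aNQ,\qquad\partial_rh_j=-a\sigma'Y=O(\omega).$$
Multiplying equation $j-1$ of (3) by $\bar z_{j-1}$ gives
$$r\dot r+ir^2\dot\phi=\Big(\frac{i\omega}N-\frac{3\omega^2}{N^2}\Big)\big(r^2+r\,\partial_rh_j+iaNQ+O(\omega)\big),\tag{6}$$
where the last term is absent for $j=2$. Hence
$$r\dot r=-\lambda Q+O(\omega^2),\qquad N\dot\phi=\omega+O(\omega^2\eta^{-2}).$$
Equation $j$ of (3) reads
$$\dot\zeta=(i\omega-3\omega^2)\big(\zeta-ia(\bar\zeta+\sigma)+O(\omega|\zeta|)\big)-iN\dot\phi\,\zeta .$$
Since $\omega^2\eta^{-2}=\eta\lambda$, this proves (a). It also gives $\operatorname{Re}(\bar\zeta\dot\zeta)=\lambda Q+O(\omega^2)$, which proves (b). In case (c), $Q\ge0$ and $r^2+r\,\partial_rh_2\ge0$, so the real part of (6) is nonpositive. ∎

Put $\kappa=2\exp(-N_2^2/10)$. Because $N_2\ge\omega_2^{1-q}$, we have
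$$6\exp(-N_2^2/20)\le\omega_2^5\le\omega_j^5\qquad(j\ge2).\tag{7}$$

**Lemma 4 (Seeding).** Let modes $j$ and $j+1$ be dormant on $[t',t'']$, with $|z_j(t')|\le\kappa$ and $\lambda(t''-t')\le N_2^2/40$. Suppose that on this interval $\chi_j=1$ at all times after $\sigma_j$ first becomes positive. Then:

(a) $\sigma_j$ cannot equal $\omega^2$ throughout a subinterval of length one;

(b) if $|z_j(t'')|=\omega^4$, then $\sigma_j$ has been positive in $[t',t'']$, and $|\arg\zeta(t'')|\le\pi/6$.

*Proof.* Let $\xi(t)=3\kappa\exp(2\lambda(t-t'))$, so that $\xi\le\omega^5$ by (7). Put $Z=X-2|Y|+\xi$.

Until $\sigma$ becomes positive, (5) gives $\frac d{dt}|z_j|\le2\lambda|z_j|$. During that period $|z_j|\le\xi/3<\omega^4$, and so $Z\ge0$.

Afterwards, Lemma 3(a) gives, almost everywhere,
$$\dot Z\ge\lambda(X+2|Y|+\sigma+2\xi)-\tfrac\lambda2(|X|+|Y|+\sigma)\ge\lambda\big(Z-\tfrac12|Z|+\tfrac12\sigma\big),$$
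where the second step substitutes $X=Z+2|Y|-\xi$. So $Z$ stays nonnegative and $\dot Z\ge\lambda\sigma/2$. At time $t''$,
$$\omega^4\ge X-2|Y|\ge\frac\lambda2\int_{t'}^{t''}\sigma\,dt-\omega^5 .$$
Part (a) follows because $\lambda\omega^2=\omega^4\eta^{-3}$.

In case (b), the seed must have been positive, since $|z_j|<\omega^4$ until it is. The angle $\psi=\arg\zeta(t'')$ satisfies $\cos\psi-2|\sin\psi|\ge-\omega$, which forces $|\psi|\le\pi/6$. ∎

We now follow the trajectory.

**The quiet phase.** Let $t_1$ be the first time at which $|z_1|^2=E_1+3\eta_2^4$, a level below $\frac13$. Until then gear 2 is off, and $|z_1|^2=|z_1(0)|^2\exp(-6\omega_1^2t)$. Therefore
$$T<\frac{\log(3/2)}{6\omega_1^2}\le t_1\le\frac{\log4}{6\omega_1^2}.$$
On $[0,t_1]$, the vector $\tilde z=(z_2,\dots,z_n)$ obeys a closed system with the $\frac12$-strongly convex potential $\tilde G=\frac12|\tilde z|^2+\sum_{j\ge3}h_j$. Hence $\frac d{dt}\tilde G\le-3\omega_2^2|\nabla\tilde G|^2\le-3\omega_2^2\tilde G$, and
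$$|\tilde z(t)|\le2\exp(-3\omega_2^2t/2).$$
This gives $|\tilde z(t_1)|\le\kappa$. With (7), it also gives $|\dot z|\le2\omega_1$ on $[T/2,T]$.

For $j\ge2$, let $t_j$ be the first time after $t_1$ at which $|z_j|=\omega_j^4$. While modes $j,\dots,n$ are dormant, gears $j+1,\dots,n$ are off. So on $[t_1,t_j]$ all modes above $j$ decay freely and have size at most $\kappa$. We prove by induction that
$$t_j<\infty,\quad\text{and at }t_j:\quad|z_{j-1}|^2\ge E_{j-1},\quad\chi_j=1,\quad|\arg\zeta_j|\le\pi/6.\tag{H$_j$}$$

**The first gear.** Let $t''$ be the earlier of $t_2$ and the first time at which $|z_1|^2=E_1$. On $[t_1,t'']$, (5) gives $|\nabla_1h|\le\omega_2^4\le\omega_1^2$. Hence
$$-3\omega_1^2\le\tfrac d{dt}|z_1|^2\le-\omega_1^2 .$$
It follows that $\lambda_2(t''-t_1)\le3\lambda_2\eta_2^4/\omega_1^2=3\eta_2N_2^2$, and Lemma 4 applies.

Going from level $E_1+\eta_2^4$ to level $E_1$ would take more than unit time, which Lemma 4(a) forbids. So $t''=t_2$, and Lemma 4(b) gives (H$_2$), with $|z_1(t_2)|^2<E_1+2\eta_2^4$.

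**Energy transfer.** Assume (H$_j$). Let $t''$ now be the first time after $t_j$ at which one of these events occurs:

- (A) $j<n$ and $t=t_{j+1}$;
- (B) $|z_j|^2=E_j+2\eta_{j+1}^4$;
- (C) $|z_{j-1}|=\eta_j$.

Before $t''$, and while $\chi_j=1$, Lemma 3(a) in polar coordinates reads
$$\dot\psi=-\lambda\Big(\sin2\psi+\frac\sigma{|\zeta|}\sin\psi\Big)+O\Big(\eta\lambda\Big(1+\frac\sigma{|\zeta|}\Big)\Big),$$
$$\tfrac d{dt}|\zeta|=\lambda\big(|\zeta|\cos2\psi+\sigma\cos\psi\big)+O\big(\eta\lambda(|\zeta|+\sigma)\big).$$
So the cone $|\psi|\le\pi/6$ is invariant, and in it $\frac d{dt}|z_j|\ge\lambda_j|z_j|/4$. The gate stays equal to $1$ until $t''$, by the stopping rule (C) and, for $j=2$, by Lemma 3(c). Since $|z_j|$ starts at $\omega_j^4$ and stays below $1$,
$$t''-t_j\le16\lambda_j^{-1}\log(1/\omega_j).\tag{8}$$
By Lemma 3(b), $|z_{j-1}|^2+|z_j|^2$ falls by at most $O(\eta_j^3\log(1/\omega_j))\le\eta_j^2$ during this time. Hence
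$$|z_{j-1}|^2\ge E_{j-1}-\eta_j^2-E_j-2\eta_{j+1}^4=2\eta_j^2,$$
and (C) does not occur.

**Triggering the next gear.** Let $j<n$. We have $\lambda_{j+1}/\lambda_j=N_{j+1}^{2-3\alpha}$ and $\log(1/\omega_j)=O(\log N_{j+1})$. So (8) gives
$$\lambda_{j+1}(t''-t_j)\le N_{j+1}^2/40\le N_2^2/40 .$$
Since $|z_j|$ increases, once $\sigma_{j+1}$ is positive we keep $|z_j|^2\ge E_j$ and $\chi_{j+1}=1$. Thus Lemma 4 applies to gear $j+1$ on $[t_j,t'']$.

Event (B) would require $|z_j|^2$ to cross from $E_j+\eta_{j+1}^4$ to $E_j+2\eta_{j+1}^4$. At speed $O(\omega_j)$ this takes more than unit time, contradicting Lemma 4(a). So (A) occurs, and Lemma 4(b) gives (H$_{j+1}$).

**The last mode.** For $j=n$, only (B) is possible. At that time $|z_n|^2=E_n\ge\frac15$, so
$$|\dot z_n|\ge\omega_n(5^{-1/2}-3a_n)\ge0.4\,\omega_n.$$
Every duration above is bounded independently of $z(0)$, which provides $T'$. ∎

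### A.2 Proofs of Lemma 2 and Theorem 1

*Proof of Lemma 2.* We use a log-sum-exp approximation as in [7], written as a chain in the way that [8] writes a maximum. Let $g^*$ be the convex conjugate of $g$, and set
$$g_\beta(s)=\beta^{-1}\log\int\exp\big(\beta(v^\top s-g^*(v))\big)\,dv .$$
Then $\nabla g_\beta=\mathbb Ev$ and $\nabla^2g_\beta=\beta\operatorname{Cov}(v)$ under the density proportional to $\exp(-U)$, where $U(v)=\beta(g^*(v)-v^\top s)$. Here $\beta K_+^{-1}\preceq\nabla^2U\preceq\beta K_-^{-1}$.

For such a density, the Cramér–Rao and Brascamp–Lieb [9] inequalities state that
$$(\mathbb E\nabla^2U)^{-1}\preceq\operatorname{Cov}(v)\preceq\mathbb E\big[(\nabla^2U)^{-1}\big].$$
Hence $K_-\preceq\nabla^2g_\beta\preceq K_+$.

The minimizer of $U$ is $v_0=\nabla g(s)$, and integration by parts gives $\mathbb E[\nabla U^\top(v-v_0)]=m$. By strong convexity, $|\nabla g_\beta-\nabla g|^2\le\mathbb E|v-v_0|^2\le m\|K_+\|/\beta$.

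Fix $\beta$ large. The integrand and its $s$-derivatives have Gaussian tails, uniformly for $s$ in the ball. So Riemann sums over finite grids containing $v=0$ approximate $g_\beta$ in $C^2$ there. The approximants have the form $\beta^{-1}\log\sum_{l=0}^M\exp(\beta f_l(s))$, with $f_l$ affine and $f_M$ constant.

Define $o_0=0$ and $o_{l+1}=\mathrm{sp}_\beta(o_l+f_l-f_{l+1})$. By induction,
$$o_l=\beta^{-1}\log\sum_{l'\le l}\exp(\beta f_{l'})-f_l .$$
So $o_M$ is an SCNN that equals the approximant up to a constant. ∎

*Proof of Theorem 1.* Apply Proposition 2 with $k=2$, $\delta=\frac14\min(1-\mu,L-1)$ and $\omega_n=4\varepsilon$. Then
$$T\ge\tfrac1{15}(4\varepsilon)^{-2q^{n-1}}\ge(16\varepsilon)^{-2q^{n-1}}.$$
Let $A$ multiply the $j$th plane by $3\omega_j^2-i\omega_j$, and put $D=A^{-1}-I$. Since $\operatorname{Re}\big[(3\omega_j^2-i\omega_j)^{-1}\big]=3/(1+9\omega_j^2)\ge2$, we have $D+D^\top\succeq2I$. This matrix has at most $n$ distinct singular values.

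First take $p(e)=e$ and $G=\frac12|s|^2+h$. In (2), the vector $v=e+A\nabla G(s)$ satisfies
$$\tau\dot v=-A^{-1}v+\tau A\nabla^2G(s)e,\qquad\dot s=-A\nabla G(s)+v .$$
By Lemma 1, $|v(t)|=O(\exp(-t/\tau)+\tau)$. Let $z$ solve (3) with $z(0)=s(0)$. Grönwall's inequality shows that, as $\tau\to0$, $s\to z$ on $[0,T']$ and $e\to\dot z$ on $[T/2,T']$, uniformly in time and in the load step. Since $2\omega_1<T^{-1/2}$ and $0.4\,\omega_n>\varepsilon$, both conclusions hold with a uniform margin for some fixed $\tau>0$.

Now approximate $\frac12|e|^2$ and $G$ on the ball of radius $R$ by Lemma 2, with $\delta'\le\delta$. Choose the load $d$ so that $s^*=0$. Assumption 2 holds, so Lemma 1 keeps $e$ and $s$ in that ball. The vector field changes there by $O(\delta'/\tau)$. For small $\delta'$, Grönwall's inequality preserves both conclusions.

For groups of four, split $\frac12|s|^2$ into quadratics in the pairs $(z_{j-1},z_j)$, sharing each interior mode equally between its two pairs. Add $h_j$ to the $j$th quadratic. Each summand is strongly convex, so Lemma 2 applies to it, with $K_\pm$ equal to the Hessian of the quadratic $\pm\,\delta I$. Each mode lies in at most two groups, so the total Hessian is within $4\delta$ of $I$. Split $\frac12|e|^2$ in the same way, and conclude as before. ∎

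### A.3 Proof of Theorem 2

In this subsection, constants depend only on $\mu$ and $L$.

**Lemma 5 (A gap forces settling).** Let $b\ge1$ and $4b\le\ell\le B$. Suppose that $D$ has no singular value in $(b,B)$. Then, for all $t\ge\ell$,
$$|e(t)|^2\le C\big(\exp(-c\ell/b^2)+\sqrt{\ell/B}\big).$$

*Proof.* Fix $t\ge\ell$, put $t_0=t-\ell$ and $\nu=\sqrt{\ell/B}$, and work on $[t_0,t]$. Let $\Pi$ be the orthogonal projection onto the span of the left singular vectors of $D$ with singular values at most $b$. Then $\|\Pi D\|\le b$. We allow $\Pi=0$.

*(i) The other directions are nearly frozen.* Let $\Delta=s-s(t_0)$. Lemma 1 and integration of (2) give $|\Delta|\le C$ and $|D\Delta|\le C\ell$. Any unit vector $w\in\ker\Pi$ equals $Dv$ for some $v$ with $|v|\le1/B$. For $\xi>0$, Assumption 1 gives
$$0\le(\Delta-\xi v)^\top D(\Delta-\xi v)\le C\ell-\xi\,\Delta^\top w+C\xi\ell/B+\xi^2/B .$$
Taking $\xi=\sqrt{\ell B}$ yields $|(I-\Pi)\Delta|\le C\nu$.

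*(ii) The directions in the range of $\Pi$ relax.* Let $s^\circ$ minimize $G$ on $s(t_0)+\operatorname{ran}\Pi$. Then $\Pi\nabla G(s^\circ)=0$. Also $G(s^\circ)\le L/2$, so the gain bounds hold on the segment from $s$ to $s^\circ$.

Put $x=\Pi(s-s^\circ)$ and $\Gamma=G(s)-G(s^\circ)$. By (i), $|s-s^\circ-x|\le C\nu$. Strong convexity therefore gives
$$\Gamma\ge\tfrac\mu2|x|^2-C_1\nu,\qquad x^\top\nabla G(s)\ge\Gamma+\tfrac\mu2|x|^2-C_1\nu .$$
The function $W=\frac\tau2|e|^2+\Gamma+C_1\nu$ satisfies
$$W\ge\tfrac\tau2|e|^2+\tfrac\mu2|x|^2,\qquad \dot W\le-|e|^2,\qquad W(t_0)\le C.$$
Using $x=\Pi x$ and Young's inequality,
$$\tfrac d{dt}(\tau e^\top x)\le|e|^2+(b+L)|e||x|-\Gamma-\tfrac\mu2|x|^2+C_1\nu\le Cb^2|e|^2-W+C\nu .$$
Let $\Phi=W+\gamma\tau e^\top x$, where $\gamma=c_1/b^2$ and $c_1$ is small. Since $|\tau e^\top x|\le W/\sqrt\mu$, we get $W/2\le\Phi\le2W$ and $\dot\Phi\le-\gamma\Phi/2+C\gamma\nu$. Hence
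$$\int_{t-\ell/2}^t|e|^2\le W(t-\ell/2)\le C\big(\exp(-\gamma\ell/4)+\nu\big)=:M^2 .$$

*(iii) The pointwise bound.* Choose $\theta\in[0,1]$ with $|e(t-\theta)|\le M$. For $t'\in[t-\ell/2+1,t]$, let $f(t')=e(t')-e(t'-\theta)$. The Cauchy–Schwarz inequality gives $|s(t')-s(t'-\theta)|\le M$.

Subtracting the two copies of (2) and using the monotonicity of $p$, we obtain $\tau\frac d{dt'}|f|\le-|f|+LM$ almost everywhere. As $\tau\le1$,
$$|e(t)|\le(1+L)M+2R\exp(1-\ell/2).$$
This proves the lemma. ∎

To prove Theorem 2, take $H=C_2/\varepsilon$ with $C_2\ge4$ so large that $C(\exp(-cH)+H^{-2})\le\varepsilon^2$ for all $\varepsilon\le1$. Define $b_0=1$ and $b_{l+1}=H^5b_l^2$, so that $b_l=H^{5(2^l-1)}$.

One of the $n+1$ disjoint intervals $(b_l,b_{l+1})$, $0\le l\le n$, contains no singular value of $D$. Apply Lemma 5 with $b=b_l$, $\ell=Hb_l^2$ and $B=b_{l+1}$. It gives $|e(t)|\le\varepsilon$ for all $t\ge\ell$, and
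$$\ell\le b_{n+1}\le(C_2/\varepsilon)^{10\cdot2^n}.\qquad∎$$
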